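\documentclass{article}
\usepackage[a4paper,left=25mm,right=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}

\newtheorem*{maintheorem}{Main Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\dv}{div}
\newcommand{\eps}{\varepsilon}
\newcommand{\Evict}{\textsc{Evict}}

\title{A Single Eviction Rule for Streaming and MapReduce Diversity
Maximization in Metric Spaces of Bounded Doubling Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diversity maximization asks for $k$ points of a dataset that are as
spread out as possible. Ceccarello, Pietracaprina, Pucci and Upfal
proved that, for six standard objectives in metric spaces of bounded
doubling dimension, every linear-space sequential $\alpha$-approximation
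yields an $(\alpha+\eps)$-approximation in one streaming pass or two
MapReduce rounds with small memory. We give a short, self-contained
proof of this theorem with the same memory bounds. One rule serves all
six objectives in both models: each point receives a fixed priority on
arrival, and a point of least priority is evicted when memory is full.
The proof needs no radius estimate, phases or clustering subroutine.
With a short additional argument, the one-pass memory drops from
quadratic to linear in $k$ for remote-clique, remote-star and
remote-bipartition. The same holds for remote-tree when the sequential
algorithm is the greedy $4$-approximation.
\end{abstract}

\section{Introduction}

\emph{Diversity maximization} summarizes a large dataset by a few
elements that differ from one another as much as possible. When the data
do not fit in memory, the usual approach is to extract a \emph{core-set},
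a small subset that still contains a nearly optimal solution, and to
solve the problem there. This paper gives an elementary way to do so in
spaces of low dimension.

\paragraph{Diversity Measures:}
We consider the six measures of Table~\ref{tab:measures};
see~\cite{CH01} for background. Each is given by a family
$\mathcal G$ of graphs on $\{1,\dots,k\}$, all having the same number
$f$ of edges. The diversity of $k$ points is
\begin{equation}\label{eq:div}
  \dv(x_1,\dots,x_k)=\min_{G\in\mathcal G}\ \sum_{ij\in E(G)} d(x_i,x_j).
\end{equation}

\begin{table}[t]
\centering
\begin{tabular}{llcc}
\toprule
Problem & Family $\mathcal G$ & $f$ & $q$\\
\midrule
remote-edge & single edges & $1$ & $1$\\
remote-cycle & Hamiltonian cycles (a doubled edge if $k=2$) & $k$ & $1$\\
remote-clique & the complete graph & $\binom k2$ & $k$\\
remote-star & spanning stars & $k-1$ & $k$\\
remote-bipartition & copies of $K_{\lfloor k/2\rfloor,\lceil k/2\rceil}$
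  & $\lfloor k/2\rfloor\lceil k/2\rceil$ & $k$\\
remote-tree & spanning trees & $k-1$ & $k$\\
\bottomrule
\end{tabular}
\caption{The six measures, with the value of $q$ used in the Main Theorem.}
\label{tab:measures}
\end{table}

\paragraph{Distance Metric and Computation Models:}
The points come from a metric space of doubling dimension $D$. As
in~\cite{CPPU17}, $D$ is a known constant, and $O(\cdot)$ may hide
factors depending on it. A streaming algorithm reads the points one by
one in arbitrary order. A MapReduce algorithm distributes them, in each
round, among reducers that have local memory $M_L$ and total memory
$M_T$. A point or a number occupies one unit of memory. The result we
reprove is the following.

\begin{maintheorem}[{\cite[Theorems 3 and 6]{CPPU17}}]
Fix a problem of Table~\ref{tab:measures}, its value of $q$, and a
linear-space sequential $\alpha$-approximation algorithm for it. For $n$
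points in a space of doubling dimension $D$, $2\le k\le n$ and
$0<\eps\le1$, the ratio $\alpha+\eps$ is attained
\begin{itemize}
\item in one streaming pass, with memory $O((\alpha/\eps)^D qk)$;
\item in two MapReduce rounds, with
  $M_L=O(\sqrt{(\alpha/\eps)^D qkn})$ and $M_T=O(n)$.
\end{itemize}
\end{maintheorem}

\paragraph{Related work.}
Composable core-sets with constant approximation factors in general
metrics were given in~\cite{IMMM14,AFZ15}. Ceccarello et
al.~\cite{CPPU17} reached the factor $1+\eps$ in doubling spaces with
four constructions. The two for streams modify the doubling algorithm
for $k$-center~\cite{CCFM04}, and the two for MapReduce build on
Gonzalez's farthest-first traversal, known as GMM~\cite{Gon85}. In each
model, one construction attaches a set of delegates to every center. On
a stream, these sets must be followed through the cluster merges of
successive phases.

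The later streaming constructions that we know, for these and related
problems, also maintain an estimate of the scale and reorganize the
summary as it grows~\cite{CPP19,CPP20,BBM23,PPZ26}. The one
in~\cite{CPP20} handles matroid constraints and need not know $D$.
However, it omits remote-edge, and its size bound for partition matroids
is $O(k(k/\eps)^D)$, so it does not give the Main Theorem. The fully
dynamic algorithms of~\cite{PPP23} store the whole input in a cover tree.
Cevallos, Eisenbrand and Morell~\cite{CEM18} gave approximation schemes
for remote-clique, remote-star and remote-bipartition. Combined
with~\cite{CPPU17}, these use memory $O(\eps^{-D}k^2)$ in one pass or
$O(\eps^{-D}k)$ in two.

Several of our ingredients are borrowed. Replacing optimal points by
nearby proxies is the method of~\cite{IMMM14,CPPU17}, and its uniform
treatment through the average edge length follows~\cite{CPP20}. Asking
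that each discarded point have $q$ retained points nearby is the
feasibility condition of fault-tolerant $k$-center~\cite{CGR98,KPS00}.
Our priorities are a real-valued relative of the levels of a cover
tree~\cite{BKL06}, whose use for online $k$-center we recall from
Dasgupta's lecture notes~\cite{Das}. The factor $2$ that stops errors
from accumulating plays the same role as in~\cite{CCFM04}.

\paragraph{Our contribution.}
We derive the Main Theorem, and the $(1+\eps)$-core-sets behind it, from
three short lemmas that use no outside result. The new step is
Algorithm~\ref{alg:evict} with its analysis in Lemma~\ref{lem:evict}.
The algorithm stores one number per retained point and never revises it.
It has no global radius to initialize or increase, and no clusters or
delegates to merge. Its output always has enough points, and the
MapReduce result follows by taking a union of outputs.

The same algorithm gives more. For all problems except remote-tree, the
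Main Theorem holds with the factor $q$ removed from both memory bounds.
For remote-tree this is true when the sequential algorithm is GMM, with
$\alpha=4$. For the four problems with $q=k$, such bounds required a
second pass or a third round in~\cite[Theorems 9 and 10]{CPPU17}. We do
not revisit that paper's multi-round variant or its experiments.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:char}
proves two geometric lemmas. Sections~\ref{sec:stream} and~\ref{sec:mr}
prove the two halves of the Main Theorem. Section~\ref{sec:save}, which
is not needed for that proof, contains the improved memory bounds.

\section{Preliminaries}\label{sec:prelim}

Balls are closed. Doubling dimension $D$ means that every ball can be
covered by at most $2^D$ balls of half its radius. Applying this
$\lceil\log_2(1/\theta)\rceil$ times, for $0<\theta\le1$, covers a ball
of radius $R$ by at most $(2/\theta)^D$ balls of radius $\theta R$.

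Let $S$ be the input set, with $|S|=n\ge k\ge2$. For $T\subseteq S$ with
$|T|\ge k$, let $\dv_k(T)$ be the largest diversity of $k$ distinct
points of $T$. We also apply~\eqref{eq:div} to lists with repeated
entries. The set $T$ is a \emph{$\beta$-core-set} for $S$ if
$\dv_k(T)\ge\dv_k(S)/\beta$. A construction gives
\emph{$\beta$-composable core-sets} if, however $S$ is partitioned, the
union of its outputs on the parts is a $\beta$-core-set for $S$.

All distances will be compared with
\[
  \mu=\dv_k(S)/f .
\]
The diversity of any $k$ points is at least $f$ times their smallest
pairwise distance. This gives the following.

\begin{fact}\label{fact:mu}
Among any $k$ points of $S$, two are at distance at most $\mu$.
\end{fact}

\section{Core-set characterization}\label{sec:char}

We first describe the subsets that we want to compute.

\begin{definition}
A subset $T\subseteq S$ is a \emph{$(q,r)$-cover} of $S$ if every point
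of $S\setminus T$ has at least $q$ points of $T$ within distance $r$.
\end{definition}

\begin{lemma}\label{lem:cover}
Let $q$ be as in Table~\ref{tab:measures}. If $T$ is a $(q,r)$-cover of
$S$ and $|T|\ge k$, then $\dv_k(T)\ge\dv_k(S)-2rf$.
\end{lemma}

\begin{proof}
List the points of an optimal solution. One at a time, replace each
entry outside $T$ by a point of $T$ within distance $r$. Altogether each
pairwise distance changes by at most $2r$, so the value~\eqref{eq:div}
drops by at most $2rf$. If $q=k$, each replacement has $k$ candidates
and only $k-1$ other entries to avoid. We can therefore keep the entries
distinct, and we are done.

If $q=1$, the list may contain repetitions. Overwrite repeated entries,
one at a time, with unused points of $T$. No such step lowers the value.
For remote-edge, the old value is $0$. For remote-cycle, any tour of the
new list gives a tour of the old list that is no longer: skip the new
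point, and visit the overwritten entry next to its twin at no cost.
\end{proof}

The dimension enters only through the following property, which every
subset of $S$ inherits.

\begin{definition}
A set is \emph{$(q,m,\delta)$-crowded} if any $m+1$ of its points include
$q+1$ points whose pairwise distances are at most $\delta$.
\end{definition}

\begin{lemma}\label{lem:crowded}
For any integers $q\ge1$ and $m\ge qk(4/\eta)^D$, where $0<\eta\le1$,
the set $S$ is $(q,m,\eta\mu)$-crowded.
\end{lemma}

\begin{proof}
Take a maximal subset of $S$ whose pairwise distances exceed $\mu$. It
has fewer than $k$ points by Fact~\ref{fact:mu}, and the balls of radius
$\mu$ around them cover $S$. Hence at most $k(4/\eta)^D\le m/q$ balls of
radius $\eta\mu/2$ cover $S$. Among any $m+1$ points, $q+1$ lie in the
same ball.
\end{proof}

\section{Applications to data streams}\label{sec:stream}

Algorithm~\ref{alg:evict} gives each arriving point $x$ a
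\emph{priority} $\pi(x)$. Informally, this is the distance at which $x$
can be represented by $q$ stored points of at least twice its priority.

\begin{algorithm}[ht]
\caption{\Evict$(S,q,m)$}\label{alg:evict}
\DontPrintSemicolon
$T\leftarrow\emptyset$\;
\ForEach{point $x$ of $S$, in order of arrival}{
  $\pi(x)\leftarrow$ the least $s\ge0$ such that at least $q$ points
  $y\in T$ have $d(x,y)\le s$ and $\pi(y)\ge 2s$, or $\infty$ if there
  is no such $s$\;
  add $x$ to $T$\;
  \lIf{$|T|>m$}{evict from $T$ a point of least priority}
}
\Return{$T$}\;
\end{algorithm}

Thus $\pi(x)$ is the leftmost real number lying in at least $q$ of the
closed, possibly empty, intervals $[d(x,y),\pi(y)/2]$ with $y\in T$.
Sorting the endpoints finds it in $O(m\log m)$ time. The algorithm uses
$O(m)$ memory and returns exactly $\min\{m,|S|\}$ points.

\begin{lemma}\label{lem:evict}
If $S$ is $(q,m,\delta)$-crowded, then \Evict$(S,q,m)$ returns a
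$(q,4\delta)$-cover of $S$.
\end{lemma}

\begin{proof}
\emph{Every evicted point has priority at most $2\delta$.}
Just before an eviction, $T$ holds $m+1$ points, so $q+1$ of them are
pairwise within distance $\delta$. Let $z$ be the last of these to have
arrived. The other $q$ were in $T$ when $\pi(z)$ was computed. Either one
of them has priority below $2\delta$, or $s=\delta$ was admissible and
$\pi(z)\le\delta$. In both cases the least priority in $T$ is at most
$2\delta$.

\emph{Every evicted point $x$ has $q$ output points within distance
$4\delta-\pi(x)$.}
We use induction on the order of arrival. Since $\pi(x)$ is finite,
there are $q$ earlier points $y$ with $d(x,y)\le\pi(x)$ and
$\pi(y)\ge2\pi(x)$. If all of them are in the output, we are done,
because $\pi(x)\le4\delta-\pi(x)$. Otherwise one such $y$ is evicted at
some time. By induction, $q$ output points lie within distance
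$4\delta-\pi(y)$ of $y$. Their distance from $x$ is at most
\[
  \pi(x)+4\delta-\pi(y)\le4\delta-\pi(x). \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:coreset}
Fix a problem of Table~\ref{tab:measures} and its value of $q$. For
$0<\eps\le1$, let $\eps'=\eps/(1+\eps)$ and
$m=\lceil qk(32/\eps')^D\rceil$. Then \Evict$(S,q,m)$ returns a
$(1+\eps)$-core-set for $S$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:crowded}, $S$ is $(q,m,\eps'\mu/8)$-crowded. By
Lemma~\ref{lem:evict}, the output $T$ is a $(q,\eps'\mu/2)$-cover, and it
has $\min\{m,n\}\ge k$ points. Lemma~\ref{lem:cover} gives
\[
  \dv_k(T)\ge\dv_k(S)-\eps'\mu f=(1-\eps')\dv_k(S)=\dv_k(S)/(1+\eps).
  \qedhere
\]
\end{proof}

\paragraph{Streaming Algorithm.}
Run \Evict{} on the stream, and then run the sequential algorithm on its
output.

\begin{theorem}\label{thm:stream}
Under the hypotheses of the Main Theorem, one pass and memory
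$O((\alpha/\eps)^Dqk)$ suffice for the ratio $\alpha+\eps$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:coreset} with $\eps/\alpha$ in place of $\eps$.
The ratio is $\alpha(1+\eps/\alpha)=\alpha+\eps$. Since
$1/\eps'=1+\alpha/\eps\le2\alpha/\eps$, we have
$m=O((\alpha/\eps)^Dqk)$, and both stages use $O(m)$ memory.
\end{proof}

\section{Applications to MapReduce}\label{sec:mr}

The same construction works on each part of a partitioned input.

\begin{theorem}\label{thm:composable}
With the parameters of Theorem~\ref{thm:coreset}, \Evict{} gives
$(1+\eps)$-composable core-sets of size at most $m$.
\end{theorem}

\begin{proof}
Let $S_1,\dots,S_\ell$ partition $S$. Each part inherits from $S$ the
property of being $(q,m,\eps'\mu/8)$-crowded, so the output on $S_i$ is a
$(q,\eps'\mu/2)$-cover of $S_i$. The union $T$ of the outputs is then a
$(q,\eps'\mu/2)$-cover of $S$. Moreover $|T|\ge k$, since either $T=S$
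or some output has $m$ points. Apply Lemma~\ref{lem:cover} as before.
\end{proof}

\paragraph{MapReduce Algorithm.}
Split $S$ evenly into $\ell$ parts. In the first round, run \Evict{} on
each part in its own reducer. In the second, send all outputs to one
reducer, which runs the sequential algorithm.

\begin{theorem}\label{thm:mr}
Under the hypotheses of the Main Theorem, two rounds with
$M_L=O(\sqrt{(\alpha/\eps)^Dqkn})$ and $M_T=O(n)$ suffice for the ratio
$\alpha+\eps$.
\end{theorem}

\begin{proof}
Choose $m$ as in Theorem~\ref{thm:stream}. If $n\le m$, then
$n\le\sqrt{nm}$ and one reducer can hold the input. Otherwise take
$\ell=\lceil\sqrt{n/m}\,\rceil$. Each part has at most
$\lceil\sqrt{nm}\,\rceil$ points, and the outputs together have at most
$\ell m\le2\sqrt{nm}$. Every reducer uses space linear in its input, and
the ratio follows from Theorem~\ref{thm:composable}.
\end{proof}

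This completes the proof of the Main Theorem.

\paragraph{A remark on constants.}
Up to rounding, the size in Theorem~\ref{thm:coreset} is no larger than
those in~\cite[Theorems 1 and 2]{CPPU17}. The offline composable
core-sets of~\cite[Theorems 4 and 5]{CPPU17} have the constants $8$ and
$16$ in place of $32$. These are also within reach of
Lemmas~\ref{lem:cover} and~\ref{lem:crowded}, by the pigeonhole argument
used for GMM in~\cite{CPP19}.

Let $m=\lceil qk(8/\eps')^D\rceil$, so that each part is
$(q,m,\delta)$-crowded with $\delta=\eps'\mu/2$. Keep a part whole if it
has at most $m$ points. Otherwise select $m$ of its points, each time
taking an unselected point whose $q$-th nearest selected point is
farthest away. (The first $q$ choices are arbitrary, and for $q=1$ this
is GMM.) Imagine one more step. Of the $m+1$ selected points, $q+1$ are
pairwise within $\delta$. When the last of these was selected, the
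maximum in the selection rule was at most $\delta$. So the points
selected before it already formed a $(q,\delta)$-cover, and hence so do
the first $m$. The proof of Theorem~\ref{thm:composable} now applies.

\section{Saving memory: linear dependence on $k$}\label{sec:save}

The bounds above are quadratic in $k$ when $q=k$, because
Lemma~\ref{lem:crowded} starts from up to $k$ balls and allows $q$ points
in each of their pieces. For three of the measures, one ball contains
all but $k$ points. This structural fact is due to Cevallos, Eisenbrand
and Morell~\cite[Theorem 5]{CEM18}. We include a proof of the form we
need, using their exchange argument.

\begin{lemma}\label{lem:oneball}
For remote-clique, remote-star and remote-bipartition, $S$ is
$(k,m,\eta\mu)$-crowded whenever $0<\eta\le1$ and
$m\ge k+k(16/\eta)^D$.
\end{lemma}

\begin{proof}
Let $X$ be a $k$-subset of $S$ whose average pairwise distance $\nu$ is
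largest. We claim that $\nu\le2\mu$. For remote-clique, $\nu=\mu$. For
the other two measures, $\dv(X)$ is the weight of a complete bipartite
graph on $X$, with sides $A,B$ and average edge length $w\le\mu$.
Average the inequality $d(a,a')\le d(a,b)+d(a',b)$ over distinct
$a,a'\in A$ and over $b\in B$. This shows that the pairs inside $A$, if
any, have average distance at most $2w$. The same holds for $B$, so
$\nu\le2w\le2\mu$.

By averaging, some $c\in X$ has
$\sigma:=\sum_{x\in X\setminus\{c\}}d(c,x)\le(k-1)\nu$. For
$y\in S\setminus X$, exchanging $c$ for $y$ cannot increase $\nu$, so
$\sum_{x\in X\setminus\{c\}}d(y,x)\le\sigma$. Therefore
\[
  (k-1)\,d(y,c)\le\sum_{x\in X\setminus\{c\}}\bigl(d(y,x)+d(x,c)\bigr)
  \le2\sigma\le4(k-1)\mu .
\]
Thus $S\setminus X$ lies in one ball of radius $4\mu$, which is covered
by at most $(16/\eta)^D\le(m-k)/k$ balls of radius $\eta\mu/2$. Any
$m+1$ points include more than $m-k$ outside $X$, and $k+1$ of those
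share a ball.
\end{proof}

\begin{theorem}\label{thm:linear}
For remote-clique, remote-star and remote-bipartition,
Theorems~\ref{thm:coreset} and~\ref{thm:composable} hold with $q=k$ and
$m=\lceil k+k(128/\eps')^D\rceil$.
\end{theorem}

\begin{proof}
In their proofs, use Lemma~\ref{lem:oneball} with $\eta=\eps'/8$ in place
of Lemma~\ref{lem:crowded}.
\end{proof}

For remote-tree we do not obtain a $(1+\eps)$-core-set of size linear in
$k$. However, GMM is a $4$-approximation for this problem~\cite{HIKT99},
and its guarantee survives on a cover with $q=1$. Recall that GMM starts
from any point and repeatedly adds a point farthest from those already
chosen.

\begin{lemma}\label{lem:tree}
For remote-tree, let $T$ be a $(1,r)$-cover of $S$ with $|T|\ge k$, and
let $P$ be the first $k$ points chosen by GMM on $T$. Then
$\dv_k(S)\le4\dv(P)+2rf$.
\end{lemma}

\begin{proof}
Let $\rho$ be the distance from the last point of $P$ to the nearest
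earlier one. By the greedy rule, the points of $P$ are pairwise at least
$\rho$ apart, and every point of $T$ is within $\rho$ of $P$. So
$\dv(P)\ge(k-1)\rho$, and every point of $S$ is within $\rho+r$ of $P$.

Take a minimum spanning tree of $P$, and attach each point of an optimal
solution to its nearest point in $P$. Doubling the edges and shortcutting
gives a tour of the optimal solution of length at most
$2\dv(P)+2k(\rho+r)$. Deleting the longest of its $k$ edges leaves a
spanning tree with at most a fraction $1-1/k$ of that length. Hence
\[
  \dv_k(S)\le2\dv(P)+2(k-1)(\rho+r)\le4\dv(P)+2rf. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:save}
Assume the hypotheses of the Main Theorem. For remote-tree, assume also
that the sequential algorithm is GMM, with $\alpha=4$. Then the ratio
$\alpha+\eps$ is attained deterministically in one pass with memory
$O((\alpha/\eps)^Dk)$, and in two MapReduce rounds with
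$M_L=O(\sqrt{(\alpha/\eps)^Dkn})$ and $M_T=O(n)$.
\end{theorem}

\begin{proof}
The proofs of Theorems~\ref{thm:stream} and~\ref{thm:mr} use memory
$O(m)$ and $M_L=O(\sqrt{nm})$, so it suffices to reach the ratio with
$m=O((\alpha/\eps)^Dk)$. For remote-edge and remote-cycle this has been
done. For the three problems of Theorem~\ref{thm:linear}, apply that
theorem with $\eps/\alpha$ in place of $\eps$.

For remote-tree, let $\eps'=\eps/(4+\eps)$ and run \Evict{} with $q=1$
and $m=\lceil k(32/\eps')^D\rceil$. As in the proofs of
Theorems~\ref{thm:coreset} and~\ref{thm:composable},
Lemmas~\ref{lem:crowded} and~\ref{lem:evict} give, in either model, a
$(1,\eps'\mu/2)$-cover of $S$ with at least $k$ points. By
Lemma~\ref{lem:tree}, $(1-\eps')\dv_k(S)\le4\dv(P)$, and
$4/(1-\eps')=4+\eps$.
\end{proof}

Table~\ref{tab:summary} collects the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
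\toprule
Problem & Sequential algorithm & Streaming, 1 pass & MapReduce, 2 rounds\\
\midrule
all but remote-tree & any linear-space & $O((\alpha/\eps)^Dk)$
  & $O(\sqrt{(\alpha/\eps)^Dkn})$\\
remote-tree & any linear-space & $O((\alpha/\eps)^Dk^2)$
  & $O(k\sqrt{(\alpha/\eps)^Dn})$\\
remote-tree & GMM ($\alpha=4$) & $O(\eps^{-D}k)$
  & $O(\sqrt{\eps^{-D}kn})$\\
\bottomrule
\end{tabular}
\caption{Memory (local memory for MapReduce) sufficient for the ratio
$\alpha+\eps$, for constant $D$ and $0<\eps\le1$.}
\label{tab:summary}
\end{table}

\end{document}
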